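# Tight Error Floors for an Analytical Policy Update Rule with Inexact Advantages

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how far the step of the analytical policy update of Li, Clavette and He can be enlarged when the advantage function is inexact. The update multiplies the policy by $\exp(c\hat A/\|\hat A\|_\infty)$ and renormalizes. For finite discounted MDPs with horizon $H=1/(1-\gamma)$ and advantage estimates with uniform error $\delta$, we prove that the worst-case asymptotic loss is, up to universal constants,
$$\delta H\big(1+\min\{c\sqrt H,\sqrt{cH},H\}\big).$$
Hence the original choice $c\approx H^{-3}$ can be raised to order $H^{-1/2}$, and no further, without losing the $O(\delta H)$ guarantee. At $c=1$ the loss has order $\delta H^{3/2}$. The lower bound is attained by a fixed critic that averages exact advantages over pairs of states. We also find the worst-case loss of natural policy gradient for every constant step size. Finally, for $\gamma\ge0.9$, we show that if the advantage is normalized state by state, arbitrarily small adversarial errors can cause a loss of $H/3$ with rewards in $[-1,1]$. The same holds for the greedy update with policy ratios restricted to $[1-\varepsilon,1+\varepsilon]$, $0<\varepsilon\le1/2$.

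## 1. Introduction

Policy search methods in reinforcement learning (RL) usually alternate between estimating the advantages of a policy and shifting probability toward the better actions. The shift is kept small because the estimates are imperfect. A basic question is how small it must be, since caution slows learning, while errors in an aggressive update can be magnified over the horizon.

Li, Clavette and He (2022) derived a closed-form update from a trust-region bound. It reweights the policy by the exponential of the advantage, after scaling the advantage so that its largest absolute value, over all states and actions, equals $c=(1-\gamma)^3/\gamma^2$. They named two limitations of the single-agent rule: the step is very small when $\gamma$ is near one, and the analysis requires exact advantages. These have to be studied together. With exact advantages, their dynamic programming argument gives monotonic improvement for every $c>0$, so a restriction on $c$ appears only when there are errors.

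In this paper, we find the cost of every choice of $c$ in finite MDPs with uniformly bounded errors. The cost is measured by the *error floor*, the worst-case loss that remains after arbitrarily many iterations. It has four regimes and involves a fractional power of the horizon.

The lower bound comes from a simple effect. Small errors keep the values of some states oscillating. A state that leads to them follows the oscillation with a lag, which keeps the normalizing constant of its update above one. An action can then have a positive, exactly estimated advantage at every iteration while its probability tends to zero.

Our contributions are: (1) upper and lower bounds on the error floor that match up to universal constants for all $c$ and $\gamma$; (2) the corresponding result for natural policy gradient with a constant step; (3) an example, for $\gamma\ge0.9$, showing that two more aggressive updates with bounded policy ratios have a floor that does not vanish with the error.

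## 2. Related Work

Error propagation is a classical subject in approximate dynamic programming. Bertsekas and Tsitsiklis (1996) proved a floor of order $\delta H^2$ for approximate policy iteration and showed that it is tight. Scherrer and Lesner (2012) reduced it to order $\delta H$ using non-stationary policies. Vieillard et al. (2020) obtained order $\delta H$ for KL-regularized value iteration. However, their scheme includes the KL term in the evaluation step, and their analysis does not cover updates that use the ordinary advantage.

The exponential update is tabular natural policy gradient (Kakade, 2001). Regret arguments (Even-Dar et al., 2009; Agarwal et al., 2021) control its average or best iterate. With inexact estimates, they give order $\delta H$ when the step is sufficiently small. Xiao (2022) and Johnson et al. (2023) analyzed the last iterate under geometrically increasing or large adaptive steps, and the latter obtained a dimension-free floor of order $\delta H^2$. For geometric steps in average-reward problems, Arda and Eryilmaz (2026) reported floors that are insensitive to the initial step. These results do not locate the transition from $H$ to $H^2$, and we know of no earlier lower bound that does. Ao et al. (2026) solved the ratio-constrained update in closed form and proved monotonic improvement with exact advantages. Our last result concerns that update with inexact advantages.

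## 3. Preliminaries

### 3.1 Markov Decision Process

We consider finite MDPs with reward $r$, transition kernel $p$, initial distribution $\rho_0$ and discount $\gamma\in[0,1)$. Action sets may depend on the state. Write $H=1/(1-\gamma)$. The value, action-value and advantage functions of $\pi$ are $V_\pi$, $Q_\pi$ and $A_\pi=Q_\pi-V_\pi$, and $J(\pi)=\mathbb E_{\rho_0}V_\pi$. A subscript $*$ refers to an optimal policy and a subscript $k$ to the iterate $\pi_k$. We write $P_\pi$ for the state transition matrix and $\langle\pi,F\rangle(s)=\sum_a\pi(a|s)F(s,a)$.

### 3.2 Inexact Critics

A critic supplies an estimate $\hat A_k$ at each iteration. It is **$\delta$-accurate** if, for every $k$,
$$\langle\pi_k,\hat A_k\rangle=0,\qquad \|\hat A_k-A_k\|_\infty\le\delta .$$
Centering any estimate of $Q_k$ with uniform error $\delta/2$ gives such a critic.

A **pairing critic** is specified by disjoint pairs of states, where the two states of a pair have the same actions and the same initial policy. At both states it reports the mean of their true advantages, and elsewhere it is exact. This is least-squares state aggregation with uniform weights. Paired states receive the same updates, so the estimates remain centered.

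### 3.3 The Analytical Update Rule

Starting from a policy $\pi_0$ with positive probabilities, let
$$\pi_{k+1}(a|s)=\pi_k(a|s)\,\frac{e^{\eta_k\hat A_k(s,a)}}{\mathbb E_{a'\sim\pi_k}\big[e^{\eta_k\hat A_k(s,a')}\big]}. \tag{1}$$
The **analytical rule with parameter $c>0$** uses $\eta_k=c/\|\hat A_k\|_\infty$, and leaves the policy unchanged if $\hat A_k=0$. Li et al. (2022) take $c=(1-\gamma)^3/\gamma^2$ and $\hat A_k=A_k$. Define
$$\Phi(c,\gamma)=\sup\ \frac1\delta\limsup_{k\to\infty}\big(J_*-J(\pi_k)\big),\qquad \Gamma=\min\{c\sqrt H,\sqrt{cH},H\}.$$
The supremum is over $\delta>0$, finite MDPs with discount $\gamma$, positive initial policies and $\delta$-accurate critics.

## 4. Error Floor of the Analytical Update Rule

Our main result determines $\Phi$ up to universal constants. We begin with an upper bound for the last iterate.

**Theorem 4.1.** *For every finite MDP, positive initial policy and $\delta$-accurate critic, the analytical rule satisfies*
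$$\limsup_{k\to\infty}\|V_*-V_k\|_\infty\le\min\Big\{2\delta H+\delta H^{3/2}\sqrt{\tfrac12\log\cosh c},\ \ \delta H+\delta H^2\Big\}.$$

*Proof.* See Appendix A. The loss is controlled by the logarithms of the denominators in (1). A large denominator forces a gain in value, and in the long run such gains must be offset by losses due to the critic. ∎

The next theorem shows that the growth in $c$ and $H$ does occur, even with a fixed function approximator.

**Theorem 4.2.** *Suppose $\min\{c,1\}^2H\ge40$. For every $\delta>0$ there are an MDP with $4\lceil1/c\rceil+2$ states, a positive initial policy and a pairing critic that is $\delta$-accurate along the run of the analytical rule, such that*
$$J_*-J(\pi_k)\ge\frac{\delta H\,\Gamma}{200}\qquad\text{for every }k\ge0.$$
*The critic is exact at the initial state. One action there has positive advantage at every iteration, and its probability tends to zero.*

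*Proof.* See Appendix B. The values of a ring of states form a wave that advances by one position per iteration. The policies on the ring can be written down exactly. ∎

**Corollary 4.3.** *For all $c>0$ and $\gamma\in[0,1)$,*
$$H\max\{1,\Gamma/200\}\le\Phi(c,\gamma)\le H(2+\Gamma).$$

*Proof.* The upper bound follows from Theorem 4.1 and $\log\cosh c\le\min\{c^2/2,c\}$.

Consider one state with two self-loops of rewards $\pm\delta$ and the uniform policy. The estimate $\hat A_k=0$ is $\delta$-accurate and freezes the policy, so $\Phi\ge H$. If $\min\{c,1\}^2H<40$, then $\Gamma<40$ and this proves the lower bound. Otherwise, combine it with Theorem 4.2. ∎

The four regimes are as follows.

| Parameter | Order of the error floor |
|---|---|
| $c\le H^{-1/2}$ | $\delta H$ |
| $H^{-1/2}\le c\le1$ | $c\,\delta H^{3/2}$ |
| $1\le c\le H$ | $\sqrt c\,\delta H^{3/2}$ |
| $c\ge H$ | $\delta H^2$ |

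As $\gamma\to1$, the step of Li et al. can therefore be multiplied by order $H^{5/2}$ without changing the order of the floor. Any asymptotically larger factor worsens it.

The same arguments apply when the step is not normalized.

**Theorem 4.4.** *For update (1) with a constant step $\eta_k=\eta>0$, the worst-case asymptotic loss over finite MDPs, positive initial policies and $\delta$-accurate critics is, up to universal constants,*
$$\delta H+\min\{\eta\delta,1\}\,\delta H^2 .$$

*Proof.* The upper bound is proved at the end of Appendix A and the lower bound in Appendix B.4. ∎

One could also enlarge the update by letting every state use the full permitted range of policy ratios. Two natural ways to do this are:

- **(R1)** Use (1) with the state-dependent step $c/\max_a|\hat A_k(s,a)|$, leaving a state unchanged if its estimates are zero.
- **(R2)** At each state, maximize $\langle\pi,\hat A_k\rangle$ subject to $1-\varepsilon\le\pi/\pi_k\le1+\varepsilon$.

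Both are monotone with exact advantages, since $\langle\pi_{k+1},A_k\rangle\ge0$. Neither admits a bound like Theorem 4.1.

**Theorem 4.5.** *Let $0.9\le\gamma<1$. Consider (R1) with any $c>0$, or (R2) with any $0<\varepsilon\le1/2$. For every $\delta>0$ there are a finite two-action MDP with rewards in $[-1,1]$ and a $\delta$-accurate critic such that, from the uniform initial policy,*
$$\liminf_{k\to\infty}\big(J_*-J(\pi_k)\big)\ge H/3 .$$

*Proof.* See Appendix C. These rules favor an action that is better most of the time, regardless of the margin. Such comparisons can be cyclic, and we use this to amplify the critic's influence repeatedly. ∎

## 5. Connections with Prior Work

This section relates the results to three families of algorithms.

### 5.1 Proximal Policy Optimization

Li et al. observed that their rule keeps $\pi_{k+1}/\pi_k$ in an interval around one, and linked this to the clipping in PPO (Schulman et al., 2017). Our results show that a ratio bound alone does not give robustness. The analytical rule and (R1) both keep the ratio in $[e^{-2c},e^c]$. For $c\le H^{-1/2}$ the first has floor $O(\delta H)$. For $\gamma\ge0.9$ the second can lose a constant fraction of the value range, however small $c$ and $\delta$ are. The same failure affects (R2), which Ao et al. (2026) identify as the update that PPO approximates.

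### 5.2 Approximate Policy Iteration

The policy produced by (1) depends on a weighted sum of all past estimates. One might expect this averaging to protect it from the $\delta H^2$ loss of approximate policy iteration. For $c\ge H\ge40$, Theorem 4.2 gives a loss of that order at every iteration, using six states.

### 5.3 KL-Regularized Value Iteration

The $O(\delta H)$ floor of Vieillard et al. (2020) does not depend on the step size. By Theorem 4.4, this property fails for update (1). Let $D_k(s)$ be the logarithm of the denominator in (1). An action gains probability only if its estimated advantage exceeds $D_k(s)/\eta_k$, so an improvement below this threshold can be refused forever.

This gives an informal explanation of the exponent $3/2$. Take $c=1$ and suppose values oscillate with amplitude $U$, so that $\eta\approx1/U$. Critic errors can lower values by about $\eta\delta^2H$ per iteration, which sustains the oscillation when $U\approx\delta\sqrt H$. The threshold is then of order $U$. Refusing that much reward at each time step costs $\delta H^{3/2}$.

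## 6. Limitations and Discussions

### 6.1 Tightness of the Constants

The constants in Corollary 4.3 are not optimized. At $c=1$, the proofs show that $\Phi/H^{3/2}$ lies between $0.10$ and $0.47$ for all sufficiently large $H$. We do not know the exact constant.

### 6.2 Initialization and the Error Model

Theorem 4.2 uses a chosen initial policy, and we do not claim that its orbit is stable. With general $\delta$-accurate critics, the same order of loss occurs from the uniform policy (Appendix B.5). All lower bounds use systematic errors and make no claim about independent zero-mean noise.

### 6.3 Scope of the Bounded-Ratio Example

Theorem 4.5 uses adaptively chosen errors and an MDP that grows as $\delta\to0$. It concerns exact tabular updates, rather than PPO trained by stochastic gradients. The condition $\gamma\ge0.9$ is sufficient, and we have not determined the smallest possible discount.

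## 7. Conclusion

We have determined, up to universal constants, the error floor of the analytical update rule in finite MDPs with uniformly bounded critic errors. The largest parameter that preserves a floor linear in the horizon has order $\sqrt{1-\gamma}$. Beyond it, state aggregation alone can sustain oscillations that hide an improving action. For $\gamma\ge0.9$, replacing the global normalization by a local one removes every guarantee that vanishes with the error uniformly over MDPs.

## Appendix A. Proof of the Upper Bounds

We first bound the accumulated normalizing terms, and then compare the last iterate with a weighted average of past values. Lemma A.2 is an inexact version of the improvement lemma of Agarwal et al. (2021). The comparison with averaged values is related to arguments of Tsitsiklis (2002) and Vieillard et al. (2020).

**Definition A.1 (Notations).** For update (1) with positive steps and a $\delta$-accurate critic, put
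$$D_k=\log\langle\pi_k,e^{\eta_k\hat A_k}\rangle,\qquad S_K=\sum_{k<K}\eta_k,$$
$$B_K=\frac1{S_K}\sum_{k<K}D_k,\qquad \bar V_K=\frac1{S_K}\sum_{k<K}\eta_kV_k .$$
Let $\Delta=\|V_*-V_0\|_\infty$ and $\Lambda=\max_{s,a}\log(1/\pi_0(a|s))$. Inequalities between functions are pointwise. Jensen's inequality gives $D_k\ge0$, and (1) reads
$$\log(\pi_{k+1}/\pi_k)=\eta_k\hat A_k-D_k. \tag{2}$$

For any function $V$ on states, let $A^V(s,a)=r(s,a)+\gamma\,\mathbb E[V(s')\mid s,a]-V(s)$. The Bellman equation gives
$$V_\pi-V=\langle\pi,A^V\rangle+\gamma P_\pi(V_\pi-V)=\sum_{t\ge0}\gamma^tP_\pi^t\langle\pi,A^V\rangle. \tag{3}$$
In particular, for a function $f\ge0$ and a constant $\kappa$,
$$\langle\pi,A^V\rangle\ge f-\kappa\quad\Longrightarrow\quad V_\pi-V\ge f-H\kappa. \tag{4}$$

**Lemma A.2.** *For every $K\ge1$,*
$$\sum_{k<K}D_k/\eta_k\le\Delta+\tfrac12H\delta^2S_K .$$

*Proof.* Fix a state and let $t=\|\pi_{k+1}-\pi_k\|_1$ at that state. Averaging (2) under $\pi_{k+1}$ and using Pinsker's inequality gives
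$$\eta_k\langle\pi_{k+1},\hat A_k\rangle=D_k+D_{\rm KL}[\pi_{k+1}\|\pi_k]\ge D_k+t^2/2 .$$
Both $A_k$ and $\hat A_k$ are centered under $\pi_k$, so $\langle\pi_{k+1},\hat A_k-A_k\rangle\le\delta t$. Hence
$$\langle\pi_{k+1},A_k\rangle\ge\frac{D_k}{\eta_k}+\frac{t^2}{2\eta_k}-\delta t\ge\frac{D_k}{\eta_k}-\frac{\eta_k\delta^2}2 .$$
By (4), $V_{k+1}-V_k\ge D_k/\eta_k-H\eta_k\delta^2/2$. Sum over $k$ and use $V_K-V_0\le\Delta$. ∎

**Lemma A.3.** *For every $K\ge1$,*
$$\|V_*-V_K\|_\infty\le H\big(2\delta+\|B_K\|_\infty+\Lambda/S_K\big), \tag{5}$$
$$\|V_*-V_K\|_\infty\le(H+1)\delta+\Lambda/S_K+\gamma\|V_*-\bar V_K\|_\infty. \tag{6}$$

*Proof.* The map $V\mapsto A^V$ is affine, so $\bar A:=A^{\bar V_K}=S_K^{-1}\sum_{k<K}\eta_kA_k$. Summing (2) yields
$$\big|\bar A-B_K-S_K^{-1}\log(\pi_K/\pi_0)\big|\le\delta .$$
Since KL divergence is nonnegative, $\langle\pi_K,\bar A\rangle\ge B_K-\delta$. By (4),
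$$V_K-\bar V_K\ge B_K-H\delta. \tag{7}$$
Also $\bar A\le B_K+\delta+\Lambda/S_K$. Applying (3) to an optimal policy gives
$$0\le V_*-\bar V_K\le B_K+\delta+\Lambda/S_K+\gamma\|V_*-\bar V_K\|_\infty. \tag{8}$$
Subtracting (7) from (8) proves (6). Taking norms in (8) gives $\|V_*-\bar V_K\|_\infty\le H(\|B_K\|_\infty+\delta+\Lambda/S_K)$. Together with (7) and $B_K\ge0$, this proves (5). ∎

**Proof of Theorem 4.1.** If $\hat A_k=0$, set $\eta_k=1$, which does not affect the iterates. The estimates are uniformly bounded, so $S_K\to\infty$.

On $[-c,c]$, convexity gives $e^x\le\cosh c+(x/c)\sinh c$. Since $\eta_k\hat A_k$ is centered and lies in this interval, $D_k\le\log\cosh c$. By Cauchy–Schwarz and Lemma A.2,
$$B_K^2\le\frac1{S_K^2}\Big(\sum_{k<K}\eta_kD_k\Big)\Big(\sum_{k<K}\frac{D_k}{\eta_k}\Big)\le\Big(\frac{H\delta^2}2+\frac\Delta{S_K}\Big)\log\cosh c .$$
Substituting into (5) and letting $K\to\infty$ proves the first bound.

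Let $\ell=\limsup_k\|V_*-V_k\|_\infty$, which is finite. Since $S_K\to\infty$, we have $\limsup_K\|V_*-\bar V_K\|_\infty\le\ell$. Then (6) gives $\ell\le(H+1)\delta+\gamma\ell$, which is the second bound. ∎

**Upper bound in Theorem 4.4.** With $\eta_k=\eta$, Lemma A.2 gives $B_K\le\Delta/K+H\eta\delta^2/2$. By (5), the floor is at most $2\delta H+\eta\delta^2H^2/2$. The bound $\delta H+\delta H^2$ also applies, because its proof used only $S_K\to\infty$. ∎

## Appendix B. Proof of the Lower Bounds

We choose a periodic sequence, build an MDP whose values follow it, and verify the run by induction. The idea extends the alternating payoff sequence that defeats follow-the-leader (see Cesa-Bianchi and Lugosi, 2006). Cycles of exponential weights are also known in congestion games (Palaiopanos et al., 2017). Here the oscillation must be sustained by errors much smaller than its amplitude.

Scaling all rewards and estimates does not change the analytical rule, so take $\delta=1$. Put $m=\min\{c,1\}$ and $N=\lceil1/c\rceil\le2/m$. The assumption $m^2H\ge40$ implies $\gamma\ge0.975$. Indices are taken modulo $2N$.

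### B.1 The Periodic Sequence

Let $w_i=1-2|i|/N$ for $|i|\le N$. Then $w_{i+N}=-w_i$, so $\sum_iw_i=0$. For $h>0$ there is therefore a probability vector $\mu$ with
$$\mu_{i+1}=\mu_ie^{hw_i}.$$
Put $\tau=-\sum_i\mu_iw_i$. Since $\sum_i\mu_ie^{hw_i}=1$,
$$h\tau=\sum_i\mu_i\big(e^{hw_i}-1-hw_i\big). \tag{9}$$
Thus $0<\tau\le1$. By continuity, we can fix $h\in[c/2,c]$ with
$$h(1+\tau)=c. \tag{10}$$

**Lemma B.1.** $\tau\ge m/26$.

*Proof.* If $c\ge1$, then $N=1$ and $\tau=\tanh(h/2)\ge\tanh(1/4)>1/26$.

If $c<1$, then $h<1$ and $hN\le2$. The product $\mu_i\mu_{i+N}$ does not depend on $i$, and $|\log(\mu_{i+N}/\mu_i)|\le2$. Hence the numbers $\mu_i+\mu_{i+N}$, $0\le i<N$, differ by a factor of at most $\cosh1$. They sum to one, so each is at least $1/(N\cosh1)$.

Moreover, $N^{-1}\sum_{i=0}^{N-1}w_i^2=\frac13+\frac2{3N^2}$, and $e^x-1-x\ge x^2/e$ for $x\ge-1$. Now (9) gives $\tau\ge h/(3e\cosh1)\ge h/13\ge c/26$. ∎

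Define
$$\alpha=\sqrt{\frac{hN}{hN+2H}},\qquad r_0=\frac1{2(1+\alpha)},\qquad U=\gamma r_0\alpha H,\qquad \bar\eta=\frac hU,$$
$$g_i=\operatorname{artanh}(\alpha w_{i+1})-\operatorname{artanh}(\alpha w_i).$$

**Lemma B.2.** *We have $|g_i|/\bar\eta\le r_0$. There are also numbers $\beta_l$ with $\sum_l|\beta_l|\le h/2$ such that $g_i=\sum_l\beta_lw_{i+l}$ for all $i$.*

*Proof.* Note that $\alpha^2/(1-\alpha^2)=hN/(2H)$ and $|w_{i+1}-w_i|=2/N$. The mean value theorem gives
$$\frac{|g_i|}{\bar\eta}\le\frac{2\alpha}{N(1-\alpha^2)}\cdot\frac{\gamma r_0\alpha H}h=\gamma r_0 .$$

For the second claim, let $\phi(t)=\operatorname{artanh}t-t$, which is odd and increasing. Write
$$g_i=\alpha(w_{i+1}-w_i)+e_i,\qquad e_i=\phi(\alpha w_{i+1})-\phi(\alpha w_i).$$
Then $e_{i+N}=-e_i$ and
$$\sum_{i=0}^{N-1}|e_i|=2\phi(\alpha)\le\frac{2\alpha^3}{3(1-\alpha^2)}\le\frac{hN}{3H}.$$
The sequence $d_i=\frac N4(2w_i-w_{i-1}-w_{i+1})$ equals $1$ at $i=0$, equals $-1$ at $i=N$, and vanishes elsewhere. Hence $e_i=\sum_{l=0}^{N-1}e_ld_{i-l}$. This expresses $g$ as a combination of shifts of $w$ with
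$$\sum_l|\beta_l|\le2\alpha+\frac{hN^2}{3H}.$$
Finally, $\alpha^2/h^2\le N/(cH)\le2/(m^2H)\le1/20$ and $N^2/H\le1/10$. The sum is therefore at most $h(2/\sqrt{20}+1/30)<h/2$. ∎

### B.2 The MDP

There are $4N+2$ states, and the process starts at $s_0$.

- **Ring states $x_j$.** Action $a\in\{-1,1\}$ pays $ar_0$ and stays at $x_j$.
- **Partner states $x_j'$.** Action $a\in\{-1,1\}$ pays $-ar_0$. For each $l$, with probability $2|\beta_l|/h$, it leads to $x_{j+l}$ if $a\beta_l>0$ and to $x_{j+l+N}$ otherwise. With the remaining probability it leads to a uniformly chosen ring state.
- **State $z$.** For each $j$, action $j$ pays zero and leads to $x_j$.
- **State $s_0$.** It has the actions of $z$ and one more action, *wait*, which pays $b=0.96\,\gamma U\tau$ and stays at $s_0$.

The critic pairs $x_j$ with $x_j'$.

### B.3 Proof of Theorem 4.2

We show by induction that
$$\pi_k(a|x_j)=\pi_k(a|x_j')=\frac{1+a\alpha w_{j+k}}2,\qquad\pi_k(j|z)=\mu_{j+k},$$
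$$\pi_k(\text{wait}|s_0)=q_k\in(0,0.02],\qquad\pi_k(j|s_0)=(1-q_k)\mu_{j+k}.$$
At $k=0$ these formulas, with $q_0=0.02$, define the initial policy. Assume they hold at iteration $k$, and write $i=j+k$.

**i) The paired states.** We have $V_k(x_j)=r_0H\alpha w_i$, so $\gamma V_k(x_j)=Uw_i$. By Lemma B.2,
$$Q_k(x_j',a)=a\big(-r_0+2g_i/\bar\eta\big).$$
Consequently
$$A_k(x_j,a)=(a-\alpha w_i)\,r_0,\qquad A_k(x_j',a)=(a-\alpha w_i)\big(-r_0+2g_i/\bar\eta\big).$$
At both states the critic reports $(a-\alpha w_i)g_i/\bar\eta$. Its error is at most $(1+\alpha)(r_0+|g_i|/\bar\eta)\le1$. Since $|g_i|\le\sum_l|\beta_l|\le h/2$, the report has absolute value at most $U$.

**ii) The states $z$ and $s_0$.** We have $Q_k(z,j)=Q_k(s_0,j)=Uw_i$ and $V_k(z)=-U\tau$. Thus $\max_j|A_k(z,j)|=U(1+\tau)$.

Let $W_k=Q_k(s_0,\text{wait})$. Solving $W_k=b+\gamma\big(q_kW_k-(1-q_k)U\tau\big)$ gives
$$W_k=\frac{b-\gamma(1-q_k)U\tau}{1-\gamma q_k}\le-0.02\,\gamma U\tau,\qquad W_k+U\tau=\frac{b+(1-\gamma)U\tau}{1-\gamma q_k}>0 .$$
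Since $V_k(s_0)=q_kW_k-(1-q_k)U\tau$, it follows that
$$-U\tau<V_k(s_0)<W_k<0. \tag{11}$$
So *wait* has positive advantage, and all advantages at $s_0$ have absolute value at most $U(1+\tau)$.

**iii) The update.** By i) and ii), $\|\hat A_k\|_\infty=U(1+\tau)$. By (10), $\eta_k=\bar\eta$.

At a paired state, the policy is proportional to $\exp(a\operatorname{artanh}(\alpha w_i))$. The update multiplies it by a constant times $e^{ag_i}$, which replaces $i$ by $i+1$. At $z$, we have $\mu_ie^{\bar\eta Uw_i}=\mu_{i+1}$. The same identity applies to the actions that leave $s_0$, and it gives
$$\frac{q_{k+1}}{1-q_{k+1}}=\frac{q_k}{1-q_k}\,e^{\bar\eta W_k}\le\frac{q_k}{1-q_k}\,e^{-0.02\gamma h\tau}.$$
This completes the induction and shows that $q_k\to0$.

**iv) The loss.** Waiting forever earns $bH$, whereas $J(\pi_k)<0$ by (11). The loss therefore exceeds $bH$. Since $hN\ge\frac12\max\{c,1\}$,
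$$U=\frac{\gamma H}{2\big(1+\sqrt{1+2H/(hN)}\big)}\ge\frac{\gamma\min\{\sqrt{H\max\{c,1\}},\,H\}}{2(1+\sqrt5)}\ge\frac{0.15\,\Gamma}m. \tag{12}$$
By Lemma B.1, $b\ge0.96\cdot0.975\cdot0.15\,\Gamma/26>\Gamma/200$. ∎

For $c=1$, equation (10) gives $h\approx0.7388$ and $\tau\approx0.3535$. Then $bH/H^{3/2}\to0.48\,\tau\sqrt{h/2}>0.10$. Together with $\sqrt{\frac12\log\cosh1}<0.47$, this gives the constants in Section 6.1.

### B.4 Lower Bound in Theorem 4.4

By scaling, it suffices to treat $\delta=1$. The one-state example in Corollary 4.3 gives a loss of $H$ for every step size.

The function $c\mapsto7cm/\Gamma$ equals $7\Gamma/H$ for $c\le H$ and $7c/H$ for $c\ge H$. We can therefore choose $c$ with $7cm/\Gamma=\eta$, and then $\Gamma=H\min\{\eta/7,1\}$. If $m^2H<40$, then $\Gamma<40$ and the loss $H$ already has the required order.

Otherwise, use the MDP above. Its run has the constant step $\bar\eta$, and (12) gives $\bar\eta\le7cm/\Gamma=\eta$. Multiply all rewards by $\bar\eta/\eta\le1$. The update with step $\eta$ now produces the same policies, and the critic remains $1$-accurate. The loss is at least
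$$\frac{\bar\eta}\eta\,bH=\frac{0.96\,\gamma h\tau H}\eta\ge\frac{0.018\,cmH}\eta\ge\frac{H\Gamma}{400}\ge\frac{\min\{\eta,1\}H^2}{2800}.\qquad∎$$

### B.5 Uniform Initialization

For general critics, the lower bound of Corollary 4.3 holds from the uniform policy with a smaller universal constant. If $\min\{c/2,1\}^2H<40$, the one-state example suffices.

Otherwise, take the construction with parameter $c/2$, and let $E=U(1+\tau)$, so that $\bar\eta=c/(2E)$. Add an isolated state with two self-loops of rewards $0$ and $-2E$. Let $p_k$ be the probability of the second, with $0<p_0\le\min\{1/2,1/(2E)\}$ rational. At this state report $A_k/(1-p_k)$. The report has norm exactly $2E$ and error at most $2Ep_k\le1$, since $p_k$ decreases. The rule with parameter $c$ therefore uses the step $\bar\eta$.

On the original states, replace $\pi_0$ by a nearby positive rational policy $\tilde\pi_0$. At iteration zero, report $\bar\eta^{-1}\log(\pi_1/\tilde\pi_0)$, centered under $\tilde\pi_0$. If $\tilde\pi_0$ is close enough to $\pi_0$, this has norm below $2E$ and error at most $2$. From iteration one onward, the run is unchanged. A rational policy becomes uniform after duplicating actions, which proves the claim. ∎

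## Appendix C. Proof of Unbounded Amplification for State-wise Rules

We first isolate a property shared by (R1) and (R2). We then show that control over a value of amplitude $u$ can be turned into control over amplitude $\lambda u$, with $\lambda>1$ and no larger critic error. The device is Condorcet's cycle of majority comparisons.

**Definition C.1.** Label the actions $\pm1$ and let $\theta_k(s)=\log(\pi_k(1|s)/\pi_k(-1|s))$. A rule is *sign-driven* if there are constants $0<c_1\le c_2<3c_1$ with two properties. Every update changes $\theta_k(s)$ by at most $c_2$. When the critic strictly prefers an action at $s$, the update moves $\theta_k(s)$ by at least $c_1$ in its favor.

Let $p$ be the probability of the preferred action. Rule (R1) moves the log-odds by $c/\max\{p,1-p\}\in[c,2c]$. Rule (R2) replaces $p$ by $p+\varepsilon\min\{p,1-p\}$, so we may take $c_1=\log(1+\varepsilon)$ and $c_2=\log\frac{1+\varepsilon}{1-\varepsilon}$. Here $c_2<3c_1$ because $(1+\varepsilon)^2(1-\varepsilon)>1$ for $0<\varepsilon\le1/2$. Both rules are thus sign-driven.

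**Definition C.2.** A *module* is a finite two-action MDP with a start distribution $\nu$ and the uniform initial policy. Its output is $v_k=\mathbb E_\nu V_k$. Let $\mathcal F$ be a finite family of real sequences. At each iteration, a command $f_k\in\mathcal F$ is revealed before the critic's estimate is chosen.

The module *$\xi$-tracks* $\mathcal F$ if there are an integer $T$, a periodic set $\mathcal E\subset\mathbb N$ of density at most $\xi$, and a strategy for choosing $\delta$-accurate estimates such that
$$k\ge T,\quad k\notin\mathcal E,\quad f_{k-T}=\dots=f_k=f\quad\Longrightarrow\quad|v_k-f(k)|\le\xi .$$
This must hold for all command sequences and all step lengths allowed by Definition C.1.

Adding states that lead into a module does not change its values, so separate copies can be controlled independently.

**Lemma C.3.** *If $0<r_0\le\delta/4$, a single state with self-loop rewards $\pm r_0$ $\xi$-tracks the constants $\pm r_0H$ for every $\xi>0$.*

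*Proof.* Both $A_k$ and $-A_k$ are $\delta$-accurate, so the critic chooses the direction of every step. Under the command $ar_0H$, push $\theta$ toward $a\Theta$, where $\Theta$ is a large constant. Then $|\theta|\le\Theta+c_2$ always. After a bounded number of steps under the same command, $\theta$ stays within $c_2$ of $a\Theta$. The output is $r_0H\tanh(\theta/2)$, so a sufficiently large $\Theta$ works. ∎

**Lemma C.4.** *Let $n\ge1$ and $\lambda=0.32\,n\gamma^n$. Suppose a module $M$ $\xi$-tracks the constants $\pm u$, where $u>0$, for every $\xi>0$. Then some module $\xi$-tracks $\pm\lambda u$ for every $\xi>0$. It consists of copies of $M$ and new states whose rewards have absolute value at most $0.32\,\gamma u$.*

*Proof.* Let $G_0$ consist of three copies of $M$, entered with equal probabilities. For $1\le j\le n$, let $G_j$ start at a new root state. Action $a$ at the root pays $0.32\,a\gamma^ju$ and enters its own copy of $G_{j-1}$, called child $a$. The final module consists of four copies of $G_n$, entered with equal probabilities. The critic is exact at all new states. This MDP does not depend on $\xi$.

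It suffices to consider $\xi$ so small that
$$4\xi<0.02\,\gamma^nu,\qquad(\tfrac34-2\xi)c_1>(\tfrac14+2\xi)c_2. \tag{13}$$
Let $T_M$ be the delay with which $M$ $\xi$-tracks $\pm u$, and choose a positive integer $P\ge T_M/\xi$. For $i\in\mathbb Z/4\mathbb Z$, define
$$y_i(k)=\tfrac23\big((i+\lfloor k/P\rfloor)\bmod4\big)-1 .$$
These four sequences sum to zero. For every $i$, we have $y_{i+1}-y_i=2/3$ during three quarters of each period. We claim that $G_j$ $2\xi$-tracks the family
$$f^j_{a,i}(k)=\gamma^ju\,\big(0.32\,ja+y_i(k)\big),\qquad a=\pm1,\quad i\in\mathbb Z/4\mathbb Z .$$

**i) The module $G_0$.** Under command $(a,i)$, send $+u$ to the first $(i+\lfloor k/P\rfloor)\bmod4$ copies and $-u$ to the others. Add the times with $k\bmod P<T_M$ to the exceptional set. Its density is now at most $2\xi$. At the other times, once the command has been held for $T_M$ steps, the output is within $\xi$ of $uy_i(k)$.

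**ii) Moving the root of $G_j$ in either direction.** Suppose $G_{j-1}$ has delay $T$ and exceptional set $\mathcal E$. Divide time into blocks of length $L$, a common multiple of $4P$ and the period of $\mathcal E$.

At the start of a block, read the current command $(a,i)$ and select a direction $\sigma\in\{-1,1\}$. Throughout the block, send $(a,i)$ to child $a$ and $(a,i-a\sigma)$ to child $-a$. In every case, the phase of child $\sigma$ is one more than that of child $-\sigma$.

On at least $(\frac34-2\xi)L-T$ iterations of the block, the action values at the root therefore satisfy
$$Q_k(\sigma)-Q_k(-\sigma)\ge\big(\tfrac23-0.64\big)\gamma^ju-4\xi>0 .$$
The net movement of the root's log-odds in direction $\sigma$ is thus at least
$$L\big[(\tfrac34-2\xi)c_1-(\tfrac14+2\xi)c_2\big]-T(c_1+c_2).$$
By (13), we can choose $L$ to make this at least $1$. The movement within a block is at most $Lc_2$.

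**iii) Tracking.** Select $\sigma=1$ if the root's log-odds $\theta$ is below $a\Theta$ at the start of the block, and $\sigma=-1$ otherwise. Then $|\theta|\le\Theta+Lc_2$ at every block start, whatever the commands. Once a command has been held for a bounded number of blocks, $|\theta-a\Theta|\le2Lc_2$ for as long as it is held.

During this time, child $a$ receives the constant command $(a,i)$. Outside $\mathcal E$, the root value $Q_k(a)$ is therefore within $2\gamma\xi$ of
$$0.32\,a\gamma^ju+\gamma f^{j-1}_{a,i}(k)=f^j_{a,i}(k).$$
Action values are bounded independently of $\Theta$. For large $\Theta$, the remaining probability on action $-a$ changes the output by at most $2(1-\gamma)\xi$. This proves the claim, with the same exceptional set.

Finally, to output $a\lambda u$, send $(a,0),\dots,(a,3)$ to the four copies of $G_n$. They share an exceptional set, and the mean of their targets is $a\lambda u$. The final module thus $2\xi$-tracks $\pm\lambda u$, and $\xi$ can be taken arbitrarily small. ∎

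**Proof of Theorem 4.5.** Let $n=\lfloor H\rfloor\ge10$ and $u_*=n\gamma^{n-1}$. Since $\gamma^{n-1}\ge(1-1/H)^{H-1}\ge1/e$ and $n\ge10H/11$,
$$H/3<u_*\le H,\qquad\lambda=0.32\,\gamma u_*\ge2.88/e>1 .$$
Choose an integer $I\ge1$ such that $r_0=u_*\lambda^{-I}/H\le\delta/4$. Apply Lemma C.3, and then apply Lemma C.4 $I$ times. We obtain a module that $\xi$-tracks $\pm u_*$ for every $\xi>0$. Its rewards lie in $[-1,1]$, because $r_0\le1$ and each application of Lemma C.4 has $0.32\,\gamma u\le0.32\,\gamma u_*/\lambda=1$.

Add an initial state with zero rewards, at which the critic is exact. With probability $1/5$, action $a$ leads to an absorbing state where both actions pay $a$. With probability $4/5$, it enters its own copy $M_a$ of the module. Command $M_a$ to output $-au_*$ forever.

For small $\xi$ and all sufficiently large $k$ outside a periodic set of density at most $\xi$, the action values at the initial state satisfy
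$$Q_k(1)-Q_k(-1)\le\gamma\Big(\tfrac25H-\tfrac85(u_*-\xi)\Big)<0 .$$
Taking also $(1-\xi)c_1>\xi c_2$, we conclude that the probability of action $-1$ tends to one.

The two modules are identical MDPs, so $Q_*(1)-Q_*(-1)=2\gamma H/5$. Since $Q_k\le Q_*$,
$$\liminf_{k\to\infty}\big(J_*-J(\pi_k)\big)\ge\frac{2\gamma H}5>\frac H3.\qquad∎$$
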